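# On the Possible Capacity Functions of Discrete Diamond Relay Channels with Conferencing Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We regard the capacity of a half-duplex discrete memoryless diamond relay channel as a function of its two conferencing link rates and of the number of conferencing rounds, and ask which functions can arise. Capacity is nonnegative, nondecreasing, and concave in the rates. It increases to the unrestricted capacity as rounds are added, and it does not depend on the number of rounds when one link is absent. We prove that, up to approximation, there is no other constraint: on any bounded range of rates, every family of continuous functions with these properties is approximated uniformly by the capacities of a single channel. The channels used have correlated relay noises, a noiseless second hop, and finite alphabets that grow with the accuracy. With independent relay noises, a further constraint appears: the capacity is at most twice the capacity without conferencing plus the larger link rate. The factor 2 cannot be lowered to 1.1, even if the additive term is replaced by an arbitrary function of the link rates.

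## I. Introduction

Huang, Jiang, and Cui [1] added two out-of-band conferencing links to the half-duplex version of the diamond relay channel [2]. They derived achievable rates with one round of conferencing and plotted them against the link rate. In one of their compress-and-forward schemes, called CCF, the conference helps each relay choose what to describe to the destination. The value of a bit used in this way has no evident relation to its length. This suggests asking what shapes the curve of capacity against conferencing rate can have.

For the multiple access channel (MAC), the shape is tightly restricted. One round is optimal, and the sum capacity grows by at most the total conferencing rate [3]. For conferencing decoders, further rounds can improve the achievable rates [4], [5]. Later work on diamond channels with cooperating relays gives capacity bounds for particular classes [6], [7].

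The closest earlier results concern the effect of one small link on network capacity [8]. A cooperation facilitator that sees both messages can raise the sum capacity of a MAC by far more than its own rate [9]. Kosut, Effros, and Langberg [10] showed that a facilitator that sees both relay observations gives an infinite slope at rate zero for the modulo-sum relay channel of [11]. For independent erasures, they obtained such a gain over a known achievable rate, the capacity being unknown. Large benefits of interaction are also known in lossy source coding [12] and common randomness generation [13]. These results each exhibit a particular behavior. To our knowledge, the set of all possible behaviors has not been determined.

In this paper, we determine its closure for the discrete memoryless model of [1], extended to any number of rounds. The main results are as follows.

1) On a bounded range of link rates, a family of continuous functions, one for each number of rounds, is a uniform limit of capacity functions if and only if it satisfies three elementary conditions (Theorem 3.1).
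2) The proof gives an explicit class of channels whose capacity equals the value of a linear program, up to an arbitrarily small error, simultaneously for all numbers of rounds and all rates in a bounded range (Theorem 3.2).
3) With independent relay noises, conferencing can at most double the capacity, apart from an additive term equal to the larger link rate. Still, a link of rate one can raise an arbitrarily large capacity by ten percent (Theorem 3.3).

Several ingredients are borrowed. Masking the input by noise seen at another relay appears in [11], and selecting the mask by an index appears in [10, Sec. IV]. We also use pointer chasing [14], density-restoring partitions [15], and the inner-product extractor [16]. Such partitions were applied to pointer chasing in [17]. The converse example in Theorem 3.3 uses the single-letterization of [18] and the collision argument behind the leftover hash lemma [19]. All the lemmas we need are proved below.

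Section II gives the model, Section III the results, and Section IV some examples. Section V concludes, and the longer proofs are in the appendices.

Logarithms are to base 2. For a random string $V$ of $b$ bits, its *deficiency* given $G$ is $\Delta(V|G)=b-H(V|G)$. We often use the variational inequality

$$\mathbb E_P f\le D(P\|\mu)+\log \mathbb E_\mu 2^{f}. \tag{1}$$

## II. Assumptions and System Model

The first hop is a memoryless channel $p(y_1,y_2|x)$, and the second is a memoryless MAC $p(y|x_1,x_2)$. All alphabets are finite. A code of length $n$ carries a uniform message $W$ of rate $R$. It uses the first hop $m$ times and then the second hop $n-m$ times. The fraction $\lambda=m/n$ is part of the design, and $\overline\lambda=1-\lambda$.

Between the hops, the relays confer for $k$ rounds. In each round, they simultaneously send symbols from prescribed finite sets, which may be singletons. Each symbol is a function of the sender's $m$ observations and of the symbols it has already received. The sizes of the sets used by relay $i$ have product at most $2^{nC_{i,3-i}}$. We write $\Pi$ for the transcript and $\Pi_t$ for its first $t$ rounds. The second-hop input of a relay is a function of its observations and $\Pi$. As in [1], the delay caused by pipelining is ignored.

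Let $\mathcal C_k(C_{12},C_{21})$ be the capacity under the average error criterion. The model of [1] has $k=1$. For $k=\infty$, the number of rounds may depend on $n$ without restriction. The capacity without conferencing is $\mathcal C(0,0)$.

Fix $c>0$. A family of functions $F_k$ on $[0,c]^2$, $k\in\{1,2,\dots,\infty\}$, is *admissible* if:

- (A1) each $F_k$ is nonnegative, concave, and nondecreasing in each argument;
- (A2) $F_1\le F_2\le\cdots$, and $F_\infty=\lim_k F_k$;
- (A3) $F_k=F_1$ wherever $C_{12}C_{21}=0$.

## III. Characterization of the Capacity Functions

### *A. Main Result*

*Lemma 3.1:* For every channel, the family $(\mathcal C_k)$ is admissible.

*Proof:* Nonnegativity and monotonicity are clear, and time sharing gives concavity. If one link is absent, the other relay's symbols depend only on its own observations and can all be sent in one round. This gives (A3).

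For (A2), take a code with length $n_0$, rate $R$, error probability $P_e$, and $k_0$ rounds. Run many copies in parallel under an outer code. By Fano's inequality, this achieves $R(1-P_e)-1/n_0$ with $k_0$ rounds. Hence $\mathcal C_\infty=\sup_k\mathcal C_k$. ■

*Theorem 3.1:* Let $F_k$, $k\in\{1,2,\dots,\infty\}$, be continuous functions on $[0,c]^2$. The family is admissible if and only if, for every $\varepsilon>0$, some discrete memoryless diamond relay channel satisfies

$$|\mathcal C_k(C_{12},C_{21})-F_k(C_{12},C_{21})|\le\varepsilon \tag{2}$$

for all $k$ and all $(C_{12},C_{21})\in[0,c]^2$. Its second hop can be taken to be two noiseless links of equal rate.

To prove this, we first treat piecewise linear families. A *mode* is a tuple $(\alpha,\beta,\rho,d)$, where $\alpha,\beta,\rho\ge0$, $d$ is a positive integer, and $d=1$ whenever $\alpha\beta=0$. It offers rate $\rho$ in return for $d$ rounds at link rates $(\alpha,\beta)$. Given modes $j=1,\dots,J$, define

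$$\Phi_k(C_{12},C_{21})=\max\Big\{\sum_j\tau_j\rho_j:\ \sum_j\tau_j\le1,\ \sum_j\tau_j\alpha_j\le C_{12},\ \sum_j\tau_j\beta_j\le C_{21}\Big\}, \tag{3}$$

where $\tau_j\ge0$, and $\tau_j=0$ if $d_j>k$. As the value of a feasible and bounded linear program, $\Phi_k$ is continuous on the closed quadrant.

*Theorem 3.2:* For every finite list of modes and every $c$, the channels of Section III-B satisfy $\mathcal C_k\to\Phi_k$ as their parameter $\ell\to\infty$, uniformly on $[0,c]^2$ and in $k$.

*Proof of Theorem 3.1:* Conditions (A1)–(A3) pass to uniform limits, so Lemma 3.1 gives necessity.

Conversely, by Dini's theorem, choose $k_0$ with $F_\infty-F_{k_0}\le\varepsilon/3$. Choose a square grid on $[0,c]^2$, containing the origin, such that each of $F_1,\dots,F_{k_0}$ varies by at most $\varepsilon/3$ on every cell. At each grid point with $\alpha\beta>0$, include the modes $(\alpha,\beta,F_d(\alpha,\beta),d)$ for $d\le k_0$. At each grid point on the axes, include $(\alpha,\beta,F_1(\alpha,\beta),1)$.

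Let $k\le k_0$. By (A1) and (A2), $\Phi_k\le F_k$. Using only the mode at the lower left corner of a cell, together with (A3), gives $\Phi_k\ge F_k-\varepsilon/3$. For $k>k_0$, we have $\Phi_k=\Phi_{k_0}$. Thus $|\Phi_k-F_k|\le2\varepsilon/3$ for all $k$, and Theorem 3.2 completes the proof. ■

### *B. Channel Construction*

**Main idea:** For each mode, the input is masked by a key that depends on one entry of a large table at each relay. A relay can forward only a few entries, and only the other relay can tell it which entry matters. The address lengths set the price of the mode, and a chain of short pointers sets the number of rounds. The entries are too long to be sent over the conferencing links. Finally, the channel is active only rarely, which lets us prescribe any rates while using long addresses.

For a large integer $\ell$, put

$$a_j=\lfloor\alpha_j\ell\rfloor,\quad b_j=\lfloor\beta_j\ell\rfloor,\quad r_j=\lfloor\rho_j\ell\rfloor,\quad r=\max\{1,r_1,\dots,r_J\},$$

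and let $h=\lceil\sqrt\ell\,\rceil$ and $L=r\ell$. Identify $\mathbb F=\mathrm{GF}(2^r)$ additively with the $r$-bit strings. The input is $X\in\mathbb F$, and $X^{(j)}$ is obtained by setting all but its first $r_j$ bits to zero.

With probability $1-1/\ell$, both relays see an erasure. Otherwise the use is *active*, and the following objects are drawn independently and uniformly for every mode $j$. We suppress $j$ in their names and write $d=d_j$.

1) An *address* $S_1\in\{0,1\}^{a_j}$, seen by relay 1.
2) *Pointer tables* $T_t:\{0,1\}^{h_{t-1}}\to\{0,1\}^{h_t}$ for $t=1,\dots,d$. Here $h_0=0$, $h_t=h$ for $0<t<d$, and $h_d=b_j$. Table $T_t$ is seen only by its *owner*, which is relay 2 if $d-t$ is even and relay 1 otherwise. Starting from the empty string $\sigma_0$, define $\sigma_t=T_t(\sigma_{t-1})$. The second address is $S_2=\sigma_d$.
3) *Key tables* $U_1:\{0,1\}^{b_j}\to\mathbb F^\ell$ and $U_2:\{0,1\}^{a_j}\to\mathbb F^\ell$, and *seeds* $v_1,v_2\in\mathbb F^\ell$. Relay $i$ sees $U_i$ and $v_i$. Each entry and each seed has $L$ bits.
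4) A *share* $Z_1\in\mathbb F$, seen by relay 1.

Relay 2 also sees the share

$$Z_2=Z_1+X^{(j)}+K,\qquad K=\langle U_1(S_2),v_2\rangle+\langle U_2(S_1),v_1\rangle, \tag{4}$$

where $\langle\cdot,\cdot\rangle$ is the standard bilinear form on $\mathbb F^\ell$. The second hop consists of two noiseless links, each carrying $4L$ bits per use.

From now on, the constants in $O(\cdot)$ depend only on the modes and on $c$.

### *C. Achievable Rate*

Let $\tau$ attain (3), and take $\lambda=1-1/\ell$. Assign a fraction $(1-\delta)\tau_j$ of the first-hop uses to mode $j$, where $\delta>0$ is chosen below.

On an active use assigned to mode $j$, relay 1 announces $S_1$ in round 1, and the owner of $T_t$ announces $\sigma_t$ in round $t$. This takes $d_j\le k$ rounds. The relays send at most $a_j+(d_j-1)h$ and $b_j+(d_j-1)h$ bits, respectively. Since $d_j>1$ implies $\alpha_j,\beta_j>0$, these numbers are at most $(1+\delta)\alpha_j\ell$ and $(1+\delta)\beta_j\ell$ for a suitable $\delta=O(\ell^{-1/2})$. The mean load on each conferencing link is therefore at most $1-\delta^2$ times its rate.

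Relay $i$ then forwards the activity pattern and, for each such use, the triple $(Z_i,U_i(S_{3-i}),v_i)$. Its mean load is at most $\lambda(1+3L/\ell)<4L\overline\lambda$. By the law of large numbers, no link overflows, except with vanishing probability.

From (4), the destination obtains $X^{(j)}$ on these uses. Coding for the resulting erasure channels gives

$$\mathcal C_k\ge\lambda(1-\delta)\sum_j\tau_jr_j/\ell\ge\Phi_k-O(\ell^{-1/2}). \tag{5}$$

*Remark 3.1:* For $k=1$, this is a time-shared form of the CCF scheme of [1]. The conference carries only addresses, which are independent of the message.

### *D. Capacity Upper Bound*

Consider a sequence of codes with rate $R$ and vanishing error probability, and let $n\ge\ell$. The activity pattern is independent of $W$. With probability tending to one, it has at most $\overline N=(1+1/\ell)n/\ell$ active uses. We can therefore fix, for each large $n$, a pattern with $N\le\overline N$ active uses under which the error probability still vanishes. Let $P$ be the resulting law.

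An *instance* is a pair $\omega=(u,j)$ of an active use and a mode. Symbols such as $Y_i$, $U_i$, and $S_i$ now denote the collections over all instances. Let $\Omega_i$ be $Y_i$ with the key tables $U_i$ removed, and put $\Gamma=n(C_{12}+C_{21})\ge H(\Pi)$. By (4), we have the following property.

(U) Under $P$, $Y_i$ is uniform and independent of the collection of all components of $Y_{3-i}$ other than $Z_{3-i}$.

Let $Q$ be the law obtained by running the same code with $Z_2$ drawn uniformly and independently of everything else. Under $Q$, the variables $W,Y_1,Y_2$ are independent. Expectations and information measures refer to $P$ unless stated otherwise.

The first lemma says that any description made by a relay is essentially no more useful than a list of table entries.

*Lemma 3.2:* For $i=1,2$, let $\hat Y_i$ be any function of $(Y_i,\Pi)$. There are sets $\mathcal I_i$ of positions in the key tables $U_i$, determined by $(Y_i,\Pi)$, with the following properties. Call an instance *open at relay $i$* if its position $S_{3-i}$ belongs to $\mathcal I_i$, and let $\mathcal O$ be the set of instances open at both relays. Then

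$$\mathbb E|\mathcal I_i|\le\big(6\Gamma+6H(\hat Y_i)+4\big)/L, \tag{6}$$

$$I(W;\hat Y_1,\hat Y_2)\le\mathbb E\sum_u\max_{j:(u,j)\in\mathcal O}r_j+O(n/\ell), \tag{7}$$

where an empty maximum is zero. Moreover, for $\Theta_0=(\Omega_1,\Omega_2,\Pi,\hat Y_1,\hat Y_2)$,

$$D(P_{\Theta_0}\|Q_{\Theta_0})\le r\,\mathbb E|\mathcal O|+O(n/\ell). \tag{8}$$

*Proof:* See Appendix A. ■

The second lemma gives the price of placing an address in a short list.

*Lemma 3.3:* Let $\sigma=(\sigma_\omega)$ be a collection of random strings of lengths $h_\omega$, and let the lists $\mathcal L_\omega\subseteq\{0,1\}^{h_\omega}$ be functions of $G$. Then

$$\sum_\omega(h_\omega-\log\ell)\,P(\sigma_\omega\in\mathcal L_\omega)\le\Delta(\sigma|G)+\frac2\ell\,\mathbb E\sum_\omega|\mathcal L_\omega|. \tag{9}$$

*Proof:* Given $G$, apply (1) with $\mu$ uniform and $f=\sum_\omega(h_\omega-\log\ell)1\{\sigma_\omega\in\mathcal L_\omega\}$. We have $\mathbb E_\mu2^f\le\prod_\omega(1+|\mathcal L_\omega|/\ell)$, and $\log(1+x)\le2x$. ■

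The third lemma says that the pointer chain cannot be shortened.

*Lemma 3.4:* If $k<d_j$, the collection $S_2^{(j)}$ of second addresses of mode $j$ satisfies

$$\Delta(S_2^{(j)}|Y_1,\Pi)=O(n\ell^{-1/2}\log\ell). \tag{10}$$

*Proof:* See Appendix B. ■

*Proof of Theorem 3.2:* In Lemma 3.2, let $\hat Y_i$ be the second-hop input sequence of relay $i$. Then $H(\hat Y_i)\le4Ln$, so $\mathbb E|\mathcal I_i|=O(n)$.

Among the open instances of each active use, select one with the largest $r_j$. Let $N_j$ be the expected number of selected instances of mode $j$. Then $\sum_jN_j\le\overline N$, and Fano's inequality with (7) gives

$$nR-o(n)\le\sum_jN_jr_j+O(n/\ell). \tag{11}$$

By (U), $S_2$ is uniform and independent of $Y_1$. Given $Y_1$, the transcript is determined by the symbols sent by relay 2. Hence $\Delta(S_2|Y_1,\Pi)\le nC_{21}$, and similarly $\Delta(S_1|Y_2,\Pi)\le nC_{12}$. Apply Lemma 3.3 to the lists given by $\mathcal I_2$ and $\mathcal I_1$. Since there are $O(n/\ell)$ instances,

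$$\sum_jN_ja_j\le nC_{12}+O\Big(\frac{n\log\ell}{\ell}\Big),\qquad\sum_jN_jb_j\le nC_{21}+O\Big(\frac{n\log\ell}{\ell}\Big). \tag{12}$$

If $d_j>k$, apply Lemma 3.3 to mode $j$ alone and use (10). This gives $N_jb_j=O(n\ell^{-1/2}\log\ell)$. Here $\beta_j>0$, so the same bound holds for $N_jr_j$.

Set $\tau_j=N_j/\overline N$ for $d_j\le k$, and $\tau_j=0$ otherwise. Then (11) and (12) give

$$R\le\Phi_k(C_{12}+\delta_\ell,C_{21}+\delta_\ell)+\delta_\ell,\qquad\delta_\ell=O(\ell^{-1/2}\log\ell). \tag{13}$$

There are only finitely many distinct functions $\Phi_k$, and each is uniformly continuous on bounded sets. Together with (5), this proves the theorem. ■

### *E. Independent Noises*

The construction relies on correlated noise at the relays. We now show that Theorem 3.1 fails without it, although a conferencing bit can still be worth arbitrarily many message bits.

*Theorem 3.3:* Consider channels with $p(y_1,y_2|x)=p(y_1|x)p(y_2|x)$.

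(a) Every such channel satisfies

$$\mathcal C_\infty(C_{12},C_{21})\le2\,\mathcal C(0,0)+\max\{C_{12},C_{21}\}. \tag{14}$$

(b) For every integer $\ell\ge1$, there is such a channel with

$$\tfrac{15}{4}\ell\le\mathcal C(0,0)\le4\ell+1,\qquad\mathcal C_1(0,1)\ge\tfrac{480}{109}\ell. \tag{15}$$

*Proof:* For (a), take a sequence of good codes along which $\lambda$ and the time-averaged input distribution converge. Let $A_i=I(X;Y_i)$ under the limiting distribution. Put $B=\max I(X_1,X_2;Y)$ and $B_i=\max I(X_i;Y|X_{3-i})$. Conditional independence gives $I(X;Y_1,Y_2)\le A_1+A_2$, so the cut-set bounds imply

$$R\le\overline\lambda B,\qquad R\le\lambda(A_1+A_2),\qquad R\le\lambda A_{3-i}+\overline\lambda B_i+C_{i,3-i}. \tag{16}$$

Write $R_0=\mathcal C(0,0)$. Decoding at both relays gives $R_0\ge\min\{\lambda A_1,\lambda A_2,\overline\lambda B\}$. Decoding at relay $i$ alone, while the other relay sends a constant, gives $R_0\ge\min\{\lambda A_i,\overline\lambda B_i\}$.

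Suppose $R>R_0$. Then $\overline\lambda B>R_0$, so by symmetry we may assume $\lambda A_2\le R_0$. Also, either $\lambda A_1\le R_0$ or $\overline\lambda B_1\le R_0$. In both cases, (16) gives (14).

Part (b) is proved in Appendix C. ■

*Remark 3.2:* Since $480/109>4.4$, no bound $\mathcal C_1\le1.1\,\mathcal C(0,0)+g(C_{12},C_{21})$ holds for this class, whatever the real-valued function $g$. We have not determined the best factor in (14).

## IV. Examples

Fix $0<\delta<c$ and $\varepsilon>0$. For any bounded nondecreasing sequence $M_k\ge0$ with limit $M_\infty$, the family

$$F_k(C_{12},C_{21})=M_k\min\{1,\ C_{12}/\delta,\ C_{21}/\delta\} \tag{17}$$

is continuous and admissible, so Theorem 3.1 applies.

First take $M_k=M$ for all $k$. The resulting channel has capacity at most $\varepsilon$ with either link alone, even at rate $c$. With both links at rate $\delta$, one round achieves $M-\varepsilon$. Here $c$ and $M$ may be arbitrarily large, and $\delta$ and $\varepsilon$ arbitrarily small.

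Next take $M_k=0$ for $k<k_0$ and $M_k=M$ otherwise. Then $k_0-1$ rounds at link rates $c$ give at most $\varepsilon$, whereas $k_0$ rounds at link rates $\delta$ give at least $M-\varepsilon$. With $k_0=2$, the one-round restriction of [1] loses almost all of the capacity. More generally, the gains from successive rounds can approximate any summable nonnegative sequence, so there is no law of diminishing returns in the number of rounds.

These examples are consistent with [1, Corollary 3.2], which attains full cooperation at link rates proportional to $H(Y_1|Y_2)$ and $H(Y_2|Y_1)$. For our channels, those rates lie far outside $[0,c]^2$.

## V. Conclusion

We characterized the continuous families of functions that can be approximated, on a bounded range of link rates, by the capacities of discrete memoryless diamond relay channels with conferencing links. They are exactly the families satisfying (A1)–(A3). The characterization is approximate, and the alphabets depend on the accuracy and the range. With independent noises, the additional constraint (14) holds, and its best multiplicative factor lies between 1.1 and 2. A full characterization for that class remains open.

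## Appendix A
## Proof of Lemma 3.2

We use the density-restoring partition of [15], with a size estimate that allows a change of measure.

*Lemma A.1:* Let $\mu$ be a law on vectors $V$ with $M$ entries of $b$ bits each, and let $0<\gamma<1$. Its support can be partitioned, with part index $\psi(V)$, and each part can be given a set $\mathcal I$ of positions, so that:

1) $V_{\mathcal I}$ is constant on the part;
2) for every set $\mathcal S$ of positions disjoint from $\mathcal I$, each value of $V_{\mathcal S}$ has conditional $\mu$-probability at most $2^{-\gamma b|\mathcal S|}$ given the part;
3) if $V$ has any law $P'\ll\mu$, then $(1-\gamma)b\,\mathbb E|\mathcal I|\le\Delta(V)+2D(P'\|\mu)+2$.

*Proof:* Let $\mathcal E_p$ be the portion of the support remaining before step $p$. Choose a maximal set $\mathcal I$ for which some value $x$ satisfies $\mu(V_{\mathcal I}=x|\mathcal E_p)\ge2^{-\gamma b|\mathcal I|}$. The empty set always qualifies. Remove the part $\mathcal A_p=\mathcal E_p\cap\{V_{\mathcal I}=x\}$ and continue. Property 1 is immediate, and maximality gives property 2.

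Under $P'$, we have

$$H(\psi)\le\mathbb E[-\log\mu(\mathcal A_\psi)]\le\mathbb E[-\log\mu(\mathcal E_\psi)]+\gamma b\,\mathbb E|\mathcal I|$$

and $H(V|\psi)\le b(M-\mathbb E|\mathcal I|)$. Adding gives $(1-\gamma)b\,\mathbb E|\mathcal I|\le\Delta(V)+\mathbb E[-\log\mu(\mathcal E_\psi)]$. Finally,

$$\sum_p\mu(\mathcal A_p)\,\mu(\mathcal E_p)^{-1/2}\le\int_0^1x^{-1/2}dx=2,$$

so (1) gives $\mathbb E[-\log\mu(\mathcal E_\psi)]\le2D(P'\|\mu)+2$. ■

**Choice of the sets:** Fix a value of $(\Omega_i,\Pi,\hat Y_i)$. Consider all values of $U_i$ for which relay $i$, on receiving the incoming symbols of $\Pi$, sends the outgoing symbols of $\Pi$ and produces $\hat Y_i$. Apply Lemma A.1 with $\gamma=1/2$ to the uniform law $\mu$ on this set. This defines $\psi_i$ and $\mathcal I_i$ as functions of $(Y_i,\Pi)$.

The divergence from $\mu$ of the conditional law of $U_i$ under $P$ is at most the deficiency of that law. By (U), the average deficiency is at most $\Gamma+H(\hat Y_i)$. Property 3 now gives (6).

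**Likelihood ratio:** Let $\Theta=(\Theta_0,\psi_1,\psi_2)$. Under $Q$, given $(W,\Theta)$, the tables $U_1$ and $U_2$ are independent and uniform on their parts. Also, $\Theta$ determines the addresses, the seeds, the shares, the set $\mathcal O$, and the keys $K_{\mathcal O}$.

The density $dP/dQ$ is $2^{rNJ}$ times the indicator that (4) holds for all instances. Dropping the conditions on the open instances gives

$$P(\theta|w)\le Q(\theta)\,2^{r|\mathcal O|}\Lambda(\theta),\qquad\Lambda(\theta)=2^{r|\mathcal O^c|}\max_\kappa Q(K_{\mathcal O^c}=\kappa|\theta). \tag{18}$$

**Estimate of $\Lambda$:** Write $K=K^1+K^2$, where $K^i=\langle U_i(S_{3-i}),v_{3-i}\rangle$. Let $\mathcal T_i$ be the set of instances not open at relay $i$, so that $\mathcal O^c=\mathcal T_1\cup\mathcal T_2$. Given $\Theta$, the key $K^1$ is constant outside $\mathcal T_1$. By independence under $Q$,

$$\max_\kappa Q(K_{\mathcal O^c}=\kappa|\theta)\le\max_\kappa Q(K^1_{\mathcal T_1}=\kappa|\theta)\,\max_\kappa Q(K^2_{\mathcal T_2\setminus\mathcal T_1}=\kappa|\theta).$$

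Fourier inversion then gives $\Lambda\le\Lambda_1\Lambda_2$, where

$$\Lambda_i=\sum_{\chi\in\mathbb F^{\mathcal T_i}}\Big|\mathbb E_Q\big[(-1)^{\mathrm{Tr}\sum_\omega\chi_\omega K^i_\omega}\,\big|\,\Theta\big]\Big|$$

and $\mathrm{Tr}$ is the trace from $\mathbb F$ to $\mathrm{GF}(2)$.

The quantity $\Lambda_i$ is a function of $G_i=(Y_i,\Pi,S_{3-i})$ and the seeds $v_{3-i}$. Fix $G_i$, and suppose for the moment that these seeds are uniform. If $\chi$ has $s$ nonzero entries, its term is the absolute value of a Fourier coefficient of the law of $s$ table entries outside $\mathcal I_i$. The frequency is $(\chi_\omega v_{3-i,\omega})_\omega$, which is uniform.

By Parseval's identity and property 2, this term has mean square at most $2^{-Ls/2}$. It is at most one, so for $\ell\ge4$ its $L^{\ell/2}$ norm is at most $2^{-Ls/\ell}=2^{-rs}$. Minkowski's inequality gives

$$\|\Lambda_i\|_{\ell/2}\le\big(1+|\mathbb F|\,2^{-r}\big)^{NJ}=2^{NJ}.$$

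Under $P$, property (U) shows that $v_{3-i}$ is uniform and independent of $(Y_i,S_{3-i})$. Hence $\Delta(v_{3-i}|G_i)\le\Gamma$. Applying (1) with $f=(\ell/2)\log\Lambda_i$, we obtain

$$\mathbb E\log\Lambda\le2NJ+4\Gamma/\ell=O(n/\ell). \tag{19}$$

Now (18), (19), and data processing prove (8).

**Information about the message:** Let $\Xi=(\mathcal O,(Z_1+Z_2+K)_{\mathcal O})$, a function $\xi(\Theta)$ of $\Theta$. Under $Q$, the vector $Z_1+Z_2+K$ is uniform. Any value of $\Xi$ whose first component is $\mathcal A$ therefore has $Q$-probability at most $2^{-r|\mathcal A|}$. By (18),

$$P(\theta|w)\le Q\big(\theta\,|\,\Xi=\xi(\theta)\big)\Lambda(\theta).$$

Using $P(\Xi=\xi(\theta))\,Q(\theta|\Xi=\xi(\theta))$ as a reference law for $\Theta$ gives

$$I(W;\Theta)\le H(\Xi)+\mathbb E\log\Lambda.$$

Under $P$, the variable $\Xi$ consists of $\mathcal O$ and the strings $X_u^{(j)}$ for $(u,j)\in\mathcal O$. For each $u$, these strings are determined by one prefix of $X_u$. Thus

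$$H(\Xi)\le NJ+\mathbb E\sum_u\max_{j:(u,j)\in\mathcal O}r_j.$$

Together with (19), this proves (7). ■

## Appendix B
## Proof of Lemma 3.4

**Approximate independence:** Apply Lemma 3.2 with $\hat Y_i=U_i$ and with $\hat Y_{3-i}$ constant. Then $|\mathcal O|\le|\mathcal I_{3-i}|$, whose mean is $O(n/L)$ by (6). Since $L=r\ell$, (8) gives

$$D\big(P_{Y_i\Omega_{3-i}\Pi}\,\|\,Q_{Y_i\Omega_{3-i}\Pi}\big)=O(n/\ell),\qquad i=1,2. \tag{20}$$

**Induction along the chain:** Fix mode $j$ and write $d=d_j>k$. Then $d\ge2$ and $\beta_j>0$, so $h_d\ge h$ for large $\ell$. Add empty rounds so that $\Pi=\Pi_{d-1}$. In this appendix, $\sigma_t$ and $T_t$ denote the collections over the $N$ instances of mode $j$. If relay $i$ owns $T_t$, define

$$\vartheta_t=\Delta(\sigma_t\,|\,Y_{3-i},\Pi_{t-1},\sigma_{<t}).$$

By (U), $\vartheta_1=0$.

Let $t<d$, let relay $i$ own $T_t$, and put $T=T_{t+1}$, which relay $3-i$ owns. Let $G$ consist of $\Pi_{t-1}$, $\sigma_{<t}$, and the symbol sent by relay $3-i$ in round $t$. The pair $(Y_i,G)$ determines $\Pi_t$ and $\sigma_t$, so $\vartheta_{t+1}=\Delta(\sigma_{t+1}|Y_i,G)$.

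Each event $\{G=g\}$ is the intersection of a condition on $Y_1$ and a condition on $Y_2$. Hence $T$ and $Y_i$ are conditionally independent given $G$ under $Q$. Conditional mutual information is at most the divergence from any law with this Markov property, so (20) gives

$$I(T;Y_i|G)=O(n/\ell). \tag{21}$$

The table $T$ is uniform and independent of $\sigma_{<t}$, so $\Delta(T|G)\le\Gamma$. For each $g$, apply Lemma A.1 with $\mu=P'=P_{T|G=g}$ and $\gamma=1-1/h$. We obtain $\psi$ and $\mathcal I$, which are functions of $(T,G)$. Since $(1-\gamma)h_{t+1}\ge1$, we have $\mathbb E|\mathcal I|\le\Gamma+2$.

Let $\eta$ be the number of instances whose pointer $\sigma_t$ addresses a position in $\mathcal I$. The set $\mathcal I$ is determined by $(Y_{3-i},\Pi_{t-1},\sigma_{<t})$. Thus Lemma 3.3 gives

$$h\,\mathbb E\eta\le\vartheta_t+O(n\log\ell/\ell). \tag{22}$$

Now fix $(Y_i,G,\psi)$, which fixes $\sigma_t$ and $\eta$. If $T$ were drawn from $P_{T|G,\psi}$, property 2 would bound every atom of $\sigma_{t+1}=T(\sigma_t)$ by $2^{-\gamma h_{t+1}(N-\eta)}$. Entropy equals cross-entropy minus divergence, so data processing gives

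$$H(\sigma_{t+1}|Y_i,G,\psi)\ge\gamma h_{t+1}(N-\mathbb E\eta)-I(T;Y_i|G,\psi).$$

The last term is at most $I(T;Y_i|G)$, because $\psi$ is a function of $(T,G)$. By (21),

$$\vartheta_{t+1}\le h_{t+1}(N/h+\mathbb E\eta)+O(n/\ell).$$

Combining this with (22), and using $h_t=h\le h_{t+1}$, yields

$$\frac{\vartheta_{t+1}}{h_{t+1}}\le\frac{\vartheta_t}{h_t}+O\Big(\frac{n\log\ell}{\ell h}\Big).$$

Since $h_d=O(\ell)$, we conclude that $\vartheta_d=O(n\ell^{-1/2}\log\ell)$. Relay 2 owns $T_d$, so $\Delta(S_2^{(j)}|Y_1,\Pi)\le\vartheta_d$. ■

## Appendix C
## Proof of Theorem 3.3(b)

Let $X\in\mathrm{GF}(2^{5\ell})$, and let $\pi$ be a linear projection onto $4\ell$ bits. Relay 1 sees $Y_1=(A,\pi(AX))$, where $A$ is a uniform nonzero field element. Independently, relay 2 sees $X$ with probability $4/5$ and an erasure otherwise. Relays 1 and 2 have noiseless links to the destination carrying $20\ell$ and $60\ell$ bits per use, respectively.

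**Achievable rates:** Without conferencing, decoding at relay 2 with $\lambda=15/16$ achieves $15\ell/4$.

With $C_{21}=1$, relay 2 sends its erasure pattern to relay 1. Relay 1 forwards $Y_1$ at the erased positions, and relay 2 forwards the pattern and its unerased symbols. For $\lambda<100/109$, both loads fit:

$$9\ell\lambda/5<20\ell\overline\lambda,\qquad(4\ell+1)\lambda<60\ell\overline\lambda.$$

A uniform input conveys $\frac45\cdot5\ell+\frac15\cdot4\ell=\frac{24}{5}\ell$ bits per first-hop use. Hence $\mathcal C_1(0,1)\ge480\ell/109$.

**A single-letter inequality:** For any $V$ jointly distributed with $(X,Y_1)$, where $Y_1$ is the channel output for $X$, we claim that

$$\tfrac45H(X|V)-I(X;Y_1|V)\le1+\tfrac15I(V;Y_1|X). \tag{23}$$

Let $X'$ be a conditionally independent copy of $X$ given $(V,Y_1)$, and put $q=P(X\ne X')$. Only $2^\ell$ inputs are consistent with $Y_1$, so Fano's inequality gives $H(X|V,Y_1)\le1+q\ell$.

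Compare the joint law with $P_VP_{X|V}P_{X'|V}P_{Y_1|X}$. The divergence is $I(V;Y_1|X)+I(X;Y_1|V)$. The event $\{X\ne X',\ \pi(AX)=\pi(AX')\}$ has probability $q$ under the joint law and at most $2^{-4\ell}$ under the comparison law. Data processing gives

$$I(V;Y_1|X)+I(X;Y_1|V)\ge4\ell q-1.$$

The left side of (23) equals $\frac45H(X|V,Y_1)-\frac15I(X;Y_1|V)$. Substituting the two bounds proves the claim.

**Upper bound without conferencing:** Let $\hat Y_1$ be the sequence sent by relay 1. It is a function of $Y_1^m$, and $H(\hat Y_1)\le20\ell(n-m)$. Following [18], put $V_u=(\hat Y_1,Y_1^{u-1},Y_{2,u+1}^m)$. By Fano's inequality and telescoping,

$$\begin{aligned}
nR-o(n)&\le I(X^m;Y_1^m)+I(X^m;Y_2^m|\hat Y_1)-I(X^m;Y_1^m|\hat Y_1)\\
&\le4\ell m+\sum_u\big[I(X^m;Y_{2u}|V_u)-I(X^m;Y_{1u}|V_u)\big]\\
&\le4\ell m+\sum_u\big[\tfrac45H(X_u|V_u)-I(X_u;Y_{1u}|V_u)\big].
\end{aligned}$$

Since the noises are memoryless and independent,

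$$\sum_uI(V_u;Y_{1u}|X_u)\le\sum_uI(\hat Y_1;Y_{1u}|X^m,Y_1^{u-1})\le H(\hat Y_1).$$

Thus (23) gives $nR-o(n)\le(4\ell+1)m+4\ell(n-m)$, and $\mathcal C(0,0)\le4\ell+1$. ■
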